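# A Short Proof of the Basis Theorem for Equivariant Graph Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant polynomials give a graded measure of the expressive power of Graph Neural Networks (GNNs). The measure rests on a theorem of Puny et al. (2023): certain tensor contractions $P_H$, indexed by directed multigraphs $H$, form a basis of these polynomials. The proofs we know of this theorem and its relatives first construct a different basis and then convert it to $P_H$ through set partitions. This paper gives a direct proof. We pair a nonzero equivariant polynomial with $P_H$, where $H$ has the fewest nodes among the multigraphs of its monomials. All nonzero terms of the pairing are equal, so it cannot vanish. Together with a dimension count, this proves the theorem for every degree and every graph size. The same argument covers restricted index sums, attributed graphs and simple graphs.

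## 1. Introduction

A function on graphs should not depend on how the nodes are numbered. Maron et al. (2019) described the linear maps with this property. Puny et al. (2023) described the polynomial maps of every degree, and used the description to compare GNNs and to design stronger ones. Their main theorem states that the Einstein summations $P_H$, one for each multigraph $H$ in an explicit list, are a basis.

The existing proof, however, reaches $P_H$ indirectly. It constructs an auxiliary basis $Q_H$, expands each $P_H$ in that basis, and shows that the expansion can be inverted. The classical arguments for graph homomorphisms and partition algebras are more concise, but pass through the same stages (Table 1).

Our aim is to prove the theorem without changing bases. Write a nonzero equivariant polynomial as a sum of monomials, $P=\sum_G c(G)M_G$, and take $H$ with the least number $m$ of nodes subject to $c(H)\neq0$. On graphs with $n$ nodes, the inner product of coefficient vectors is

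$$
\langle P,P_H\rangle=n(n-1)\cdots(n-m+1)\,c(H)\neq0. \tag{1}
$$

Thus no nonzero equivariant polynomial is orthogonal to all the $P_H$, and so they span.

Our first contribution is a complete proof along these lines, using only elementary linear algebra. It needs no symmetrization operator, auxiliary basis, set partitions or Möbius function, and it has no special cases for small $n$.

Second, we show that the argument applies to several variants of the theorem. Equation (1) does not depend on the multiplicities of the terms with repeated indices, so no new expansion has to be derived for a variant.

**Table 1.** Stages of the proofs. The classical route is discussed in Section 3.

| Stage | Puny et al. (2023) | Classical route | This paper |
|---|---|---|---|
| Describe the equivariant space | Symmetrize monomials to get a basis $Q_H$ | Orbit sums form a basis | Count its dimension |
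| Rewrite the auxiliary basis | Sums over distinct indices | Sums over injective maps | Not needed |
| Expand $P_H$ in it | Split by equality patterns | Sum over set partitions | Not needed |
| Conclude | Induction on nodes, with two small cases | Unitriangularity or Möbius inversion | Equation (1) |

## 2. Equivariant Graph Polynomials

We keep the notation of Puny et al. (2023). Fix $n\ge1$ and $d\ge0$, and let $[n]=\{1,\dots,n\}$. Graph data is an $n\times n$ matrix $X\in\mathbb R^{n^2}$, on which a permutation $g\in S_n$ acts by $(g\cdot X)_{ij}=X_{g^{-1}(i),g^{-1}(j)}$.

Let $\mathfrak P_d$ be the space of maps $P:\mathbb R^{n^2}\to\mathbb R^{n^2}$ whose entries are polynomials of degree at most $d$. Its subspace $\mathfrak P_d^{S_n}$ of *equivariant graph polynomials* is defined by

$$
P(g\cdot X)=g\cdot P(X)\qquad\text{for all } g\in S_n,\ X\in\mathbb R^{n^2}.
$$

### 2.1. $P_H$: The basis theorem

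A *multigraph* $H=(V,E,(a,b))$ has a finite node set $V$, a finite multiset $E$ of directed black edges, and one red edge $(a,b)\in V^2$ that marks the output. Loops and parallel edges are permitted, and so is $a=b$. An isomorphism is a bijection of nodes that preserves the black edges, with multiplicity, and the ordered pair $(a,b)$.

The polynomial of $H$ is the Einstein summation with one copy of $X$ per black edge:

$$
P_H(X)_{i,i'}=\sum_{\substack{j\in[n]^V\\ j_a=i,\ j_b=i'}}\ \prod_{(r,s)\in E}X_{j_r,j_s}. \tag{2}
$$

Empty products are $1$ and empty sums are $0$. Isomorphic multigraphs have the same polynomial.

Call $H$ *admissible* if $|V|\le\min\{n,2d+2\}$, $|E|\le d$, and every node outside $\{a,b\}$ lies on a black edge. Let $\mathcal H$ contain one admissible multigraph from each isomorphism class.

**Theorem 2.1** (Puny et al., 2023, Theorem 2.1). *The polynomials $P_H$, $H\in\mathcal H$, form a basis of $\mathfrak P_d^{S_n}$.*

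Appendix A contains the complete proof, in three paragraphs.

*Proof idea for Theorem 2.1.* Monomials correspond to multigraphs with nodes in $[n]$, and equivariance says that isomorphic multigraphs have equal coefficients. The dimension is therefore $|\mathcal H|$. The pairing $\langle P,P_H\rangle$ adds one coefficient of $P$ for each assignment of indices to the nodes of $H$. If $H$ is a smallest multigraph occurring in $P$, assignments with a repeated index contribute $0$ and all others contribute $c(H)$. This gives (1).

**Example: choosing the smallest multigraph.** For $n\ge2$, let $P(X)$ be the diagonal matrix with

$$
P(X)_{ii}=\sum_{j\ne i}X_{ij}-(n-1)X_{ii}.
$$

Up to isomorphism, two multigraphs occur in $P$, both with red edge $(1,1)$. The first, $H_1$, has the black edge $(1,1)$, and the second, $H_2$, has the black edge $(1,2)$. With the larger one the terms cancel: $\langle P,P_{H_2}\rangle=n(n-1)-n(n-1)=0$. With the smaller one, $\langle P,P_{H_1}\rangle=-n(n-1)\neq0$, as in (1).

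### 2.2. Generalizations and discussion

The statements below are proved in Appendix B. None is needed for Theorem 2.1.

**Restricted sums.** One may forbid any chosen pairs of indices in (2) from coinciding.

**Proposition 2.2.** *For each $H\in\mathcal H$, let $D_H$ be any set of pairs of distinct nodes of $H$. Restrict the sum (2) to assignments with $j_r\ne j_s$ for all $\{r,s\}\in D_H$. The resulting polynomials form a basis of $\mathfrak P_d^{S_n}$.*

Taking all pairs recovers the basis $Q_H$ of Puny et al. (2023). Taking only $\{a,b\}$, when $a\ne b$, gives the version in which edge-valued polynomials vanish on the diagonal.

**Attributed graphs and other outputs.** Consider maps $\mathbb R^{n^2\times f}\to\mathbb R^{n^\ell}$, where $S_n$ permutes every node index and fixes the feature index. The case $\ell=0$ gives invariant polynomials. Give each black edge a color $k\in[f]$, so that it contributes the factor $X_{j_r,j_s,k}$. Replace the red edge by an $\ell$-tuple of nodes carrying the output indices. Isomorphisms now preserve the colors and this tuple. Puny et al. (2023) discuss the invariant and attributed cases of the next statement.

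**Proposition 2.3.** *The equivariant polynomial maps $\mathbb R^{n^2\times f}\to\mathbb R^{n^\ell}$ of degree at most $d$ have a basis $\{P_H\}$. Here $H$ ranges over the isomorphism classes with at most $n$ nodes and at most $d$ black edges, in which every node lies on a black edge or in the output tuple.*

**Simple graphs.** Suppose $X$ is restricted to symmetric $0/1$ matrices with zero diagonal. Call $H$ *simple* if its black edges are undirected and have no loops or repetitions; the red edge remains an ordered pair. Puny et al. (2023) note that simple $H$ suffice on this domain. Our argument also shows that none of them is redundant.

**Proposition 2.4.** *The restriction of $\mathfrak P_d^{S_n}$ to simple graph data has a basis $\{P_H\}$, where $H$ ranges over the isomorphism classes of simple admissible multigraphs.*

## 3. Related Work

**Homomorphism polynomials.** Orbit sums of monomials are the standard basis of invariant graph polynomials (Thiéry, 2000). The invariant analogues of $P_H$ are weighted homomorphism counts, which are known to span the invariants of symmetric matrices (Schrijver, 2009; Lovász, 2012). The usual link between the two families writes a homomorphism count as a sum of injective counts over node partitions, and inverts this relation (Lovász, 2012, Chapter 5). Dawar et al. (2026) use this inversion for polynomials invariant under separate row and column permutations. Gorini et al. (2026) work with scalar-, vector- and matrix-valued versions of both families.

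**Partition algebras.** For linear maps between tensor powers, the two families are the orbit basis and the diagram basis (Jones, 1994). Benkart and Halverson (2017) describe the unitriangular matrix between them and its inverse. The closest argument to ours that we know is that of Godfrey et al. (2023) for linear layers. They expand diagram elements in the orbit basis, and obtain independence from linear functionals and an extremal element in the refinement order on partitions.

**Ideas taken from earlier work.** Describing invariants by coefficients that are constant on orbits is classical; see, for example, Maron et al. (2019) and Godfrey et al. (2023). The encoding of monomials by multigraphs with a red edge comes from Puny et al. (2023), who also use counting to reduce the theorem to a spanning statement. Our choice of a smallest $H$ is the minimal-counterexample form of the induction behind Lovász's (1967) theorem that homomorphism counts determine a finite structure.

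Like all these arguments, ours relies on the fact that identifying nodes makes a graph smaller. The simplification is to apply this fact to the coefficients of a test polynomial $P$. The terms with identified nodes are then zero, so they never have to be classified, counted or cancelled.

## 4. Conclusions

We proved the basis theorem for equivariant graph polynomials from a dimension count and one inner product. The proof is uniform in the degree and the graph size, and extends to the usual variants of the theorem. It does not give closed formulas for the coordinates of a polynomial in the basis $P_H$. For those, Möbius inversion remains the appropriate tool.

## A. Proof of Theorem 2.1

**Monomials.** Let $\mathcal L$ be the set of admissible multigraphs whose nodes lie in $[n]$. We may take $\mathcal H\subseteq\mathcal L$. An element $G\in\mathcal L$ is just a pair $(a,b)\in[n]^2$ and a multiset $E$ of at most $d$ pairs from $[n]^2$. Its nodes are the indices that occur, and there are automatically at most $\min\{n,2d+2\}$ of them. Hence, writing $\delta^{a,b}$ for the matrix unit at position $(a,b)$, the maps

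$$
M_G(X)=\delta^{a,b}\prod_{(r,s)\in E}X_{rs},\qquad G\in\mathcal L,
$$

are exactly the monomial basis of $\mathfrak P_d$. We use the inner product in which they are orthonormal. For $H\in\mathcal L$ with node set $V$ and a map $\varphi:V\to[n]$, define $\varphi H\in\mathcal L$ by replacing each index $r$ with $\varphi(r)$ and keeping all edges. Its node set is $\varphi(V)$. Putting $j_r=\varphi(r)$ in (2) gives

$$
P_H=\sum_{\varphi:V\to[n]}M_{\varphi H}. \tag{3}
$$

**Dimension.** For $g\in S_n$ we have

$$
g\cdot M_G(g^{-1}\cdot X)=\delta^{g(a),g(b)}\prod_{(r,s)\in E}X_{g(r),g(s)}=M_{gG}(X). \tag{4}
$$

So $P=\sum_{G\in\mathcal L}c(G)M_G$ is equivariant if and only if $c(gG)=c(G)$ for all $g$ and $G$. A bijection between two subsets of $[n]$ extends to a permutation, so this says that $c$ is constant on isomorphism classes. Therefore $\dim\mathfrak P_d^{S_n}=|\mathcal H|$. Each $P_H$ is equivariant, because $\varphi\mapsto g\circ\varphi$ permutes the terms of (3).

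**Spanning.** Let $P=\sum_Gc(G)M_G$ be nonzero and equivariant. Among the $H\in\mathcal H$ with $c(H)\ne0$, choose one with the least number $m$ of nodes. If $\varphi$ is injective, then $\varphi H\cong H$, so $c(\varphi H)=c(H)$. Otherwise $\varphi H$ has fewer than $m$ nodes, so $c(\varphi H)=0$. Since $m\le n$,

$$
\langle P,P_H\rangle=\sum_{\varphi:V\to[n]}c(\varphi H)=n(n-1)\cdots(n-m+1)\,c(H)\ne0. \tag{5}
$$

Thus the orthogonal complement of $\{P_H\}_{H\in\mathcal H}$ in $\mathfrak P_d^{S_n}$ is zero. These $|\mathcal H|$ polynomials therefore span a space of dimension $|\mathcal H|$, and so form a basis. $\square$

## B. Proofs of Propositions 2.2–2.4

**Proof of Proposition 2.2.** The restricted polynomial is the sum (3) over those $\varphi$ with $\varphi(r)\ne\varphi(s)$ for all $\{r,s\}\in D_H$. This set of maps is preserved by $\varphi\mapsto g\circ\varphi$, so the polynomial is equivariant. The set contains every injective map, so the restriction removes only zero terms from (5). The restricted polynomials therefore span $\mathfrak P_d^{S_n}$, and their number equals its dimension. $\square$

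**Proof of Proposition 2.3.** Let $G$ now consist of a tuple $(a_1,\dots,a_\ell)\in[n]^\ell$ and a multiset $E$ of at most $d$ triples $(r,s,k)\in[n]^2\times[f]$. Its nodes are the node indices that occur. The monomial basis is

$$
M_G(X)=\delta^{a_1,\dots,a_\ell}\prod_{(r,s,k)\in E}X_{r,s,k},
$$

where $\delta^{a_1,\dots,a_\ell}$ is a standard basis tensor. A map $\varphi$ replaces node indices and leaves colors alone. With these definitions (3) holds, and $g\cdot M_G(g^{-1}\cdot X)=M_{gG}(X)$ as in (4). The last two paragraphs of Appendix A then apply word for word. For $\ell=0$ the empty multigraph is included. It has $P_H=1$, and for $m=0$ the product $n(n-1)\cdots(n-m+1)$ is empty and equals $1$. $\square$

**Proof of Proposition 2.4.** On simple graph data, $X_{rr}=0$ and $X_{rs}=X_{sr}=X_{rs}^2$. A monomial $M_G$ therefore vanishes if $G$ has a black loop. Otherwise it equals $M_{\bar G}$, where the simple multigraph $\bar G$ is obtained by forgetting directions and repetitions of black edges. Note that $\bar G$ has the same nodes as $G$.

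Consequently the $M_G$, with $G$ simple, admissible and with nodes in $[n]$, span the restriction of $\mathfrak P_d$. They are also independent. Given a nontrivial combination, choose a term whose black edge set is minimal under inclusion, and let $(a,b)$ be its red edge. At the adjacency matrix of that edge set, the $(a,b)$ entry of the combination equals the nonzero coefficient of this term.

Declare these monomials orthonormal, and let $W$ be the space of equivariant functions in their span. By (4), the elements of $W$ are those whose coefficients are constant on isomorphism classes. So $\dim W$ is the number of simple admissible classes.

For simple $H$, an injective $\varphi$ contributes to (3) the monomial of an isomorphic copy of $H$. Any other $\varphi$ contributes zero or a monomial with fewer nodes. Hence (1) holds for every nonzero $P\in W$ and a smallest $H$ occurring in it, and the $P_H$ form a basis of $W$.

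Finally, $W$ contains the restriction of $\mathfrak P_d^{S_n}$. Each of these $P_H$ lies in that restriction, as we see by orienting its black edges arbitrarily. The two spaces are therefore equal. $\square$
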